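# Unconditional Whole-Sequence Convergence and a Sharp Speed Limit for Global and Local Structure Preserving Sparse Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GLoSS algorithm for unsupervised feature selection alternately updates a nonnegative transformation matrix $W$ and a coefficient matrix $H$. Its iterates are known to converge if they have a finite limit point at which the transformed data have full rank. We show that this hypothesis never holds when the sparsity parameter is positive, and we prove convergence without it. For arbitrary data, regularization parameters and starting points, with extrapolation included, the transformation matrices form a sequence of finite length. The coefficient matrices converge as well, unless the transformed data lose rank in the limit. In that case they tend to infinity, and the $k$-th transformation matrix is at distance at least $c/k$ from its limit. For a positive sparsity parameter, this happens in every run that does not terminate at zero. The bound is sharp: on one fixed $3\times3$ data matrix, every rate $k^{-\nu}$ with $0<\nu\le1$ occurs.

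## 1. Introduction

High-dimensional data are often reduced by learning a row-sparse linear transformation and keeping the features that correspond to its largest rows. The transformation is computed iteratively, so one needs to know that it settles down. A decreasing objective value does not guarantee this.

Zhou, Xu, Cheng, Fang and Pedrycz [1] introduced the GLoSS model and solved it by an accelerated block coordinate method. For a data matrix $X$, their main theorem states that the iterates $(W^k,H^k)$ converge if they have a finite limit point $(\bar W,\bar H)$ with $X\bar W$ of full rank. The proof is written out for the method without extrapolation.

This paper analyzes the same algorithm, unmodified. Its contributions are as follows.

1. We prove that $\{W^k\}$ always has finite length and hence converges. No boundedness, limit point or rank assumption is made, and extrapolation and restarts are covered. We also determine exactly when $\{H^k\}$ converges. The theorem of [1] is a special case.
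2. For a positive sparsity parameter, as in all experiments of [1], we bound the length explicitly. We show that a run either terminates at zero or has $\|H^k\|\to\infty$. No theorem that needs a finite limit point can therefore cover a nontrivial run.
3. We prove that whenever $H^k$ diverges, $W^k$ cannot converge faster than $1/k$, whatever the extrapolation weights.
4. We show that the rate $1/k$ and every slower power rate occur on a single instance.

#### Organization and notation

Section 2 reviews related studies, and Section 3 recalls the model and the algorithm. Section 4 states the convergence results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

| Notation | Description |
|---|---|
| $X\in\mathbb R^{n\times d}$, $X\neq0$ | Data matrix with $n$ samples and $d$ features |
| $K$, $\kappa$ | Subspace dimension and number of selected features |
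| $\lVert A\rVert$, $\lVert A\rVert_2$ | Frobenius and spectral norms |
| $\lVert W\rVert_{2,1}$ | Sum of the Euclidean norms of the rows of $W$ |
| $A^\dagger$ | Moore–Penrose pseudoinverse |
| $\tau$ | Smallest positive singular value of $X$ |
| $\Gamma$ | $1+\lVert X\rVert/\tau$ |
| $c$, $C$ | Positive constants that may change from line to line |
| $x_k\asymp y_k$ | $cy_k\le x_k\le Cy_k$ for all large $k$ |

## 2. Related Studies

#### Convergence of block coordinate methods

Whole-sequence convergence for nonconvex problems is usually derived from the Kurdyka–Łojasiewicz (KL) inequality. This is the approach of Xu and Yin [2], Attouch *et al.* [3], Bolte *et al.* [4] and Hien *et al.* [5]. These results need bounded iterates or at least a finite limit point. Yang [6] recently avoided that assumption by adding a control potential to the updates. The potential makes the iterates bounded, but it changes the algorithm.

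#### Scale degeneracy

Penalizing only one factor of a factorization is known to give an ill-posed problem; see Marmin *et al.* [7] and Cohen and Leplat [8, Proposition 1]. For graph-regularized factorizations, Yang [6] showed that the graph term vanishes at every critical point. Observation 1 below is the same phenomenon. The identity behind it, that the gradient of a scale-invariant loss is orthogonal to the variable, is also standard in the study of weight decay [9]. Our question is what the iterates do despite this degeneracy.

#### Gradient inequalities

We prove gradient inequalities by differentiating along a semi-algebraic curve of nearly worst points, an idea taken from Kurdyka [10]. D'Acunto and Grandjean [11] proved a norm-weighted inequality at infinity for smooth semi-algebraic functions, with an exponent at most one. We need an exponent strictly below one in a nonsmooth setting, and obtain it from the least-squares structure. Our lower bound compares the objective gap with a radial derivative, as Kurdyka, Mostowski and Parusiński [12] do for gradient flows. The energy used to handle extrapolation is of a standard type [2, 13].

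## 3. The Framework of Sparse Subspace Learning

### 3.1. The model

Let $L\succeq0$ be the graph matrix, let $\mu,\beta\ge0$, and put $M=\mu X^\top LX$. Let $\iota_+$ be the indicator function of the nonnegative matrices. The GLoSS objective, for $W\in\mathbb R^{d\times K}$ and $H\in\mathbb R^{K\times d}$, is
$$
F(W,H)=\tfrac12\|X-XWH\|^2+R(W),\qquad R(W)=\tfrac12\langle W,MW\rangle+\beta\|W\|_{2,1}+\iota_+(W).
$$
Its smooth part is $f(W,H)=\frac12\|X-XWH\|^2+\frac12\langle W,MW\rangle$. A pair $(W,H)$ is *critical* if
$$
-X^\top(XWH-X)H^\top\in\partial R(W),\qquad (XW)^\top(XWH-X)=0. \tag{1}
$$

If $Z\in\partial R(W)$, then $t\mapsto R(tW)-t\langle Z,W\rangle$ is minimized at $t=1$. Hence
$$
\langle Z,W\rangle=\langle W,MW\rangle+\beta\|W\|_{2,1}. \tag{2}
$$
For the subgradient in (1), the second condition of (1) makes the left side of (2) zero. This gives the following.

**Observation 1.** *Every critical point satisfies $MW=0$ and $\beta W=0$.*

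### 3.2. The accelerated block coordinate update

Start from any $W^{-1}=W^0\ge0$ and any $H^0$. For $k\ge0$, the algorithm computes
$$
\begin{aligned}
L_k&=\|X\|_2^2\|H^k\|_2^2+\|M\|_2,\qquad \hat W^k=W^k+\omega_k(W^k-W^{k-1}),\\
W^{k+1}&=\operatorname*{argmin}_{W\ge0}\ \langle\nabla_Wf(\hat W^k,H^k),W-\hat W^k\rangle+\tfrac{L_k}2\|W-\hat W^k\|^2+\beta\|W\|_{2,1},\\
H^{k+1}&=(XW^{k+1})^\dagger X.
\end{aligned} \tag{3}
$$
We set $\omega_0=0$ and allow any weights that satisfy, for a fixed $\delta\in(0,1)$,
$$
0\le\omega_k\le\delta\sqrt{L_{k-1}/L_k}\qquad(k\ge1). \tag{4}
$$
This includes the weights of [1] and its restart, which repeats a step with $\omega_k=0$.

A *run* is a sequence generated by (3)–(4). The step size $1/L_k$ must be defined, so $L_k>0$ is understood. This is automatic when $M\ne0$, as assumed in [1].

## 4. Convergence Analysis

The first theorem holds for all $\mu,\beta\ge0$ and every $K$.

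**Theorem 1 (Whole iterate sequence convergence).** *Every run satisfies*
$$
\sum_{k=0}^\infty\|W^{k+1}-W^k\|<\infty,
$$
*so $W^k$ converges to some $\bar W\ge0$. The rank of $XW^k$ equals a constant $r$ for all large $k$, and exactly one of the following holds.*

*(a) $\operatorname{rank}(X\bar W)=r$. Then $\{H^k\}$ also has finite length, and $(W^k,H^k)$ converges to a critical point.*

*(b) $\operatorname{rank}(X\bar W)<r$. Then $\|H^k\|\to\infty$.*

In particular, a finite limit point of any rank is the limit of the whole sequence and is critical. By Observation 1, a full-rank limit point cannot exist when $\beta>0$. The next theorem describes that case.

**Theorem 2 (Positive sparsity parameter).** *If $\beta>0$, every run satisfies*
$$
\sum_{k=1}^\infty\|W^{k+1}-W^k\|\le\frac{17\,\Gamma}{(1-\delta^2)\beta}\,F(W^0,H^0).
$$
*In case (a), $(W^k,H^k)=(0,0)$ for all large $k$. In case (b), $\sum_{k\ge k_0}\|H^k\|^{-2}<\infty$ for some $k_0$.*

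Thus, for $\beta>0$, every run that does not terminate at zero belongs to case (b). There the speed of convergence is limited, and no choice of weights in (4) removes the limit.

**Theorem 3 (Speed of convergence).** *For every run in case (b), there is $c>0$ such that*
$$
\|W^k-\bar W\|\ge c/k\qquad\text{for all large }k.
$$
*If in addition $\beta>0$ and $\sup_k\|W^k-\bar W\|\,\|H^k\|<\infty$, then $\|W^k-\bar W\|\asymp1/k$ and $\|H^k\|\asymp k$.*

GLoSS selects features by normalizing the columns of $W^k$ and keeping the $\kappa$ rows of largest norm. Suppose that $\bar W$ has no zero column. Then Theorem 1 shows that these row norms converge. If their $\kappa$-th and $(\kappa+1)$-th largest limits differ, the selected set is eventually constant.

## 5. Examples

### 5.1. Attainable rates

Take $X=I_3$, $K=2$, $\beta=\sqrt2$ and $M=3I_3-\mathbf 1\mathbf 1^\top$. The three samples are equidistant, so this $M$ arises from the locality preserving graph of [1] with two neighbors and a suitable $\mu$.

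**Theorem 4 (Sharpness).** *For every $\nu\in(0,1]$, this instance has a run with $\omega_k\equiv0$ such that*
$$
\|W^k-\bar W\|\asymp k^{-\nu},\qquad\|H^k\|\asymp k^{(1+\nu)/2}.
$$

For $\beta>0$, the possible power rates are therefore exactly those with exponent in $(0,1]$. No positive exponent gives an upper bound valid for all starting points, even when the data are fixed. Letting $\nu\to0$ also shows that the exponent $2$ in Theorem 2 cannot be lowered.

### 5.2. A vanishing column

Under (4) alone, the direction of a column that tends to zero need not converge. Take $X=(1\ \ 0)$, $M=0$, $K=1$ and $\beta=1$. Write $W^k=(x_k,y_k)^\top$ and let $H^0=(XW^0)^\dagger X$. While $W^k>0$, the update (3) reads
$$
L_k=x_k^{-2},\qquad x_{k+1}=x_k-x_k^2,\qquad y_{k+1}=y_k+\omega_k(y_k-y_{k-1})-x_k^2 .
$$
Choose $b_k\in\{1,1+\delta\}$ with $b_0=1$, and set $\omega_k=(b_k-1)x_k^2/(b_{k-1}x_{k-1}^2)$ for $k\ge1$. These weights satisfy (4) and give $y_{k+1}=y_k-b_kx_k^2$. The ratio $\pi_k=y_k/x_k$ then obeys
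$$
\pi_{k+1}-\pi_k=(\pi_k-b_k)\frac{x_k}{1-x_k}.
$$
Start from $x_0=1/10$ and $\pi_0=1+\delta/2$. Use $b_k=1$ until $\pi_k>1+2\delta/3$, then $b_k=1+\delta$ until $\pi_k<1+\delta/3$, and repeat. Each step changes $\pi_k$ by at most $\delta/9$, so $\pi_k$ stays in $[1+2\delta/9,\,1+7\delta/9]$. Each phase ends because $x_k\asymp1/k$. Hence $W^k\to0$, but $W^k/\|W^k\|$ does not converge.

## 6. Conclusions

The transformation matrices of GLoSS converge in every run. With a positive sparsity parameter, a run that does not terminate at zero loses rank in the limit, has diverging coefficients, and converges no faster than $1/k$. Section 5.2 shows that unconditional convergence does not extend to the normalized columns for all weights satisfying (4). Whether it does for the particular weights of [1] is not settled here.

## Appendix A. Proof of Theorem 1

### A.1. Estimates for one step

Given $W,W^+\ge0$, write
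$$
H=(XW)^\dagger X,\qquad \ell=\|X\|_2^2\|H\|_2^2+\|M\|_2,\qquad D=W^+-W,
$$
$$
Y=XWH,\qquad Y^+=XW^+H,\qquad G=X^\top(Y-X)H^\top .
$$
We call $\xi=(W,W^+,Z,u)$ a *step* if
$$
\ell>0,\qquad Z\in\partial R(W^+),\qquad\sqrt\ell\,\|D\|\le u,\qquad\|G+Z\|\le\sqrt\ell\,u. \tag{5}
$$
Its *value* is $F(W^+,H)$.

Note that $Y=PX$, where $P$ is the orthogonal projector onto the range of $XW$. Also, $\|XAH\|\le\sqrt\ell\|A\|$ for every $A\in\mathbb R^{d\times K}$. Therefore every step satisfies
$$
(XW)^\top(Y-X)=0,\qquad\langle G,W\rangle=0,\qquad\|Y^+-Y\|\le u,\qquad|\langle G,D\rangle|\le\|X\|u. \tag{6}
$$

**Lemma 1.** *Every step satisfies*
$$
\beta\|W^+\|\le\langle Z,W^+\rangle\le\Gamma\sqrt\ell\,u\,\|W^+\|. \tag{7}
$$
*If $XW\neq0$ and $\sigma$ is its smallest positive singular value, then $\|Y\|\ge\tau$ and $\|H\|_2\ge\tau/\sigma$.*

*Proof.* Every $y$ in the range of $XW$ lies in the range of $X$, so $\|X^\top y\|\ge\tau\|y\|$. Applying this to $Y^\top=X^\top P$ and $H^\top=X^\top((XW)^\dagger)^\top$ gives the last two claims.

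The first inequality in (7) follows from (2). For the second, by (5) it suffices to show
$$
|\langle G,W^+\rangle|=|\langle Y-X,Y^+\rangle|\le\|X\|\sqrt\ell\,\|W^+\|\,u/\tau .
$$
This is trivial if $Y^+=0$. Otherwise $H\ne0$, so $\|Y\|\ge\tau$. Let $\vartheta$ be the angle between $Y$ and $Y^+$. Then $\|Y\|\sin\vartheta\le\|Y-Y^+\|\le u$. Since $Y-X$ is orthogonal to $Y$, we have $|\langle Y-X,Y^+\rangle|\le\|X\|\|Y^+\|\sin\vartheta$. Finally, $\|Y^+\|\le\sqrt\ell\|W^+\|$. ∎

Now fix a run. Put $F_k=F(W^k,H^k)$, $D_k=W^{k+1}-W^k$, $a_k=L_k\|D_k\|^2$ and $a_{-1}=0$. Define
$$
u_k=\sqrt{2(a_k+a_{k-1})},\qquad E_k=F_k+\frac{1+\delta^2}4a_{k-1},\qquad\gamma=\frac{1-\delta^2}8 .
$$

**Lemma 2.** *For $k\ge0$, we have $E_k-E_{k+1}\ge\gamma u_k^2$. For $k\ge1$, there is $Z_k$ such that $\xi_k=(W^k,W^{k+1},Z_k,u_k)$ is a step.*

*Proof.* Let $B_k=\hat W^k-W^k$, so that $L_k\|B_k\|^2\le\delta^2a_{k-1}$. The Hessian $\mathcal A_k$ of the quadratic function $f(\cdot,H^k)$ satisfies $0\preceq\mathcal A_k\preceq L_kI$.

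Add the constant $f(\hat W^k,H^k)$ to the objective of the subproblem in (3). The resulting function is $L_k$-strongly convex and majorizes $F(\cdot,H^k)$ on $W\ge0$. At $W^k$ it is at most $F_k+\frac{L_k}2\|B_k\|^2$. Hence
$$
F_{k+1}\le F(W^{k+1},H^k)\le F_k+\tfrac{\delta^2}2a_{k-1}-\tfrac12a_k. \tag{8}
$$
This gives $E_k-E_{k+1}\ge\frac{1-\delta^2}4(a_k+a_{k-1})=\gamma u_k^2$.

The optimality condition of the subproblem says that
$$
Z_k:=MW^{k+1}-\nabla_Wf(\hat W^k,H^k)-L_k(D_k-B_k)\in\partial R(W^{k+1}).
$$
For $k\ge1$, let $G_k$ be the matrix $G$ associated with $W^k$. Then $\nabla_Wf(\hat W^k,H^k)=G_k+MW^k+\mathcal A_kB_k$, and so
$$
G_k+Z_k=-(L_kI-M)D_k+(L_kI-\mathcal A_k)B_k .
$$
The norm of this matrix is at most $L_k(\|D_k\|+\|B_k\|)\le\sqrt{L_k}\,u_k$. Also $\sqrt{L_k}\|D_k\|\le u_k$. ∎

Since $E_k\ge0$ and $E_0=F_0$, the sequence $E_k$ has a limit $E_\infty$, and $\sum_ku_k^2\le F_0/\gamma$. Set
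$$
e_k=E_k-E_\infty,\qquad s_k=e_{k+1}+\gamma u_k^2,\qquad t_k=F(W^{k+1},H^k)-E_\infty .
$$
All three tend to zero, the last by (8). Moreover, (8) gives $e_{k+1}\le t_k+u_k^2/4$. Thus
$$
e_{k+1}\le s_k\le e_k,\qquad s_k\le t_k+u_k^2. \tag{9}
$$
The intervals $(e_{k+1},s_k)$ are disjoint and have lengths $\gamma u_k^2$. Consequently, for every nonincreasing function $\varphi\ge0$ on $(0,\infty)$,
$$
\gamma\sum_ku_k^2\,\varphi(s_k)\le\int_0^{e_0}\varphi(s)\,ds. \tag{10}
$$
Here and below, terms with $u_k=0$ are read as zero. For these indices $D_k=0$.

### A.2. An identity along semi-algebraic curves

We use the following standard facts [14, 15].

- Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic. In particular, the set of steps is semi-algebraic.
- A semi-algebraic family of nonempty sets has a semi-algebraic selection.
- A semi-algebraic subset of $\mathbb R$ either contains or avoids some interval $(0,s_*)$.
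- The graph of a real semi-algebraic function lies in the zero set of a nonzero polynomial.
- For small $s>0$, a semi-algebraic matrix function $A(s)$ is either identically zero or a convergent Puiseux series $s^\alpha(A_0+A_1s^{1/p}+\cdots)$ with $A_0\ne0$.

We call $\alpha$ the *order* of $A$, and give the zero function order $0$. Write $\dot A=s\,dA/ds$. As $s\downarrow0$, the last fact gives, for some $\varepsilon>0$,
$$
\dot A=\alpha A+O(s^\varepsilon\|A\|),\qquad\text{and}\qquad\dot A=O(s^\varepsilon)\ \text{ if $A$ is bounded}. \tag{11}
$$

For a fixed center $W^\circ\in\mathbb R^{d\times K}$, associate with each step the quantities
$$
A=W^+-W^\circ,\qquad Q=\langle G,W-W^\circ\rangle+\langle Z,A\rangle=\langle G+Z,A\rangle-\langle G,D\rangle. \tag{12}
$$

**Lemma 3.** *Let $\xi(s)$, for small $s>0$, be a semi-algebraic curve of steps with value $E_\infty+s$ and $u\le\tau/2$. Assume that either $H\equiv0$ or $\|A\|\|H\|$ is bounded away from zero. If $\alpha$ is the order of $A$, then for some $\varepsilon>0$,*
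$$
s=\alpha Q+O\big(s^\varepsilon(1+\sqrt\ell\,\|A\|)\,u\big). \tag{13}
$$

*Proof.* All functions below are differentiable for small $s>0$. The function $t\mapsto R(W^+(t))-\langle Z(s),W^+(t)\rangle$ is minimized at $t=s$. Hence $s\frac d{ds}R(W^+)=\langle Z,\dot A\rangle$. Differentiating $E_\infty+s=\frac12\|Y^+-X\|^2+R(W^+)$ and using $(XW)^\top(Y-X)=0$, we obtain
$$
s=\langle G+Z,\dot A\rangle+\langle Y^+-Y,\dot Y^+\rangle+\langle Y-X,XD\dot H\rangle .
$$
Let $\alpha'$ be the order of $H$. We estimate the three terms by (5), (6) and (11).

- The first is $\alpha\langle G+Z,A\rangle+O(s^\varepsilon\sqrt\ell\|A\|u)$.
- The second is $O(s^\varepsilon u)$, because $\|Y^+\|\le\|X\|+\tau/2$.
- The third is $\alpha'\langle G,D\rangle+O(s^\varepsilon u)$, because $\|D\|\|H\|\le Cu$.

By (12),
$$
s=\alpha Q+(\alpha+\alpha')\langle G,D\rangle+O\big(s^\varepsilon(1+\sqrt\ell\|A\|)u\big).
$$
If $H\equiv0$, then $G=0$ and we are done. Otherwise the hypothesis gives $\alpha+\alpha'\le0$. If $\alpha+\alpha'=0$, the middle term vanishes. If $\alpha+\alpha'<0$, then $\sqrt\ell\|A\|\ge cs^{\alpha+\alpha'}$, and so
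$$
|\langle G,D\rangle|\le\|X\|u\le Cs^{|\alpha+\alpha'|}\sqrt\ell\,\|A\|u .
$$
After decreasing $\varepsilon$, the middle term is absorbed in the error. ∎

For a step with $u\le\tau/2$, put $\Lambda=(1+\|W^+\|)\sqrt\ell\,u$. If $H\ne0$, Lemma 1 and (6) give
$$
\|X\|_2\|H\|_2\|W^+\|\ge\|Y^+\|\ge\tau/2. \tag{14}
$$
If $H=0$, then $\ell=\|M\|_2>0$. Hence $u\le C\Lambda$, with one constant for all such steps.

**Lemma 4.** *There are $\theta\in[\frac12,1)$ and $C,s_*>0$ such that $s^\theta\le C\Lambda$ for every step with $u\le\tau/2$ and value $E_\infty+s$, where $0<s<s_*$.*

*Proof.* We may assume that such steps exist for all small $s>0$, since otherwise the claim is empty for small $s_*$. Let $\phi(s)$ be the infimum of $\Lambda$ over them. Select a semi-algebraic curve of such steps with $\Lambda\le\phi(s)+s$.

By (14), Lemma 3 applies with $W^\circ=0$. Here $Q=\langle Z,W^+\rangle$ by (6), so
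$$
s=\alpha\langle Z,W^+\rangle+O(s^\varepsilon\Lambda).
$$
If $\alpha\le0$, the first term is nonpositive by (7). If $\alpha>0$, then (7) bounds it by $\alpha\Gamma\|W^+\|\Lambda=O(s^\alpha\Lambda)$. In both cases $\Lambda\ge cs^\theta$ along the curve, for some $\theta\in[\frac12,1)$. Thus $\phi(s)\ge cs^\theta-s\ge\frac c2s^\theta$ for small $s$. ∎

### A.3. Completion of the proof

Let $\Lambda_k$ be the quantity $\Lambda$ for $\xi_k$. For large $k$, we have $u_k\le\min\{1,\tau/2\}$. Then (9) and Lemma 4 give
$$
s_k^\theta\le\max\{t_k,0\}^\theta+u_k^{2\theta}\le C\Lambda_k .
$$
It follows that
$$
\eta_k:=\frac{\|D_k\|}{1+\|W^{k+1}\|}\le\frac{u_k^2}{\Lambda_k}\le Cu_k^2s_k^{-\theta}.
$$
By (10), $\sum_k\eta_k<\infty$. Since $(1-\eta_k)(1+\|W^{k+1}\|)\le1+\|W^k\|$, the sequence $\{W^k\}$ is bounded. Therefore $\sum_k\|D_k\|<\infty$.

Next, let $k\ge1$ with $XW^k\ne0$, and let $\sigma_k$ be the smallest positive singular value of $XW^k$. By (5) and Lemma 1,
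$$
\|XD_k\|_2\le u_k/\|H^k\|_2\le\sigma_ku_k/\tau .
$$
Once $u_k<\tau$, the rank of $XW^k$ cannot decrease. It is thus eventually a constant $r$, and $\operatorname{rank}(X\bar W)\le r$.

If $\operatorname{rank}(X\bar W)<r$, then $\sigma_k\to0$ and $\|H^k\|_2\ge\tau/\sigma_k\to\infty$. This is case (b).

Suppose that $\operatorname{rank}(X\bar W)=r$. Then the matrices $(XW^k)^\dagger$ are bounded. Matrices $S,T$ of the same size and rank satisfy $\|S^\dagger-T^\dagger\|_2\le3\|S^\dagger\|_2\|T^\dagger\|_2\|S-T\|_2$ by [16]. So $\{H^k\}$ has finite length and tends to $(X\bar W)^\dagger X$. In particular, $L_k$ is bounded, and $G_k+Z_k\to0$ by (5). The graph of $\partial R$ is closed, so the limit satisfies (1). This is case (a). ∎

## Appendix B. Proof of Theorem 2

Let $k\ge1$. If $W^{k+1}\neq0$, then (7) gives $\beta\le\Gamma\sqrt{L_k}\,u_k$. Hence
$$
\frac1{L_k}\le\frac{\Gamma^2}{\beta^2}u_k^2,\qquad\|D_k\|\le\frac{u_k}{\sqrt{L_k}}\le\frac\Gamma\beta u_k^2. \tag{15}
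$$
If $W^{k+1}=0$, then $\|D_k\|=\|W^k\|-\|W^{k+1}\|$. In both cases,
$$
\|D_k\|\le\|W^k\|-\|W^{k+1}\|+\frac{2\Gamma}\beta u_k^2 .
$$
Sum this over $k\ge1$, and use $\beta\|W^1\|\le F_1\le F_0$ and $\sum_ku_k^2\le F_0/\gamma$. The length is at most $(1+2\Gamma/\gamma)F_0/\beta$, which implies the stated bound.

In case (a), $L_k$ is bounded and $u_k\to0$, so (15) can hold only finitely often. Thus $W^k=0$ and $H^k=0$ for all large $k$.

In case (b), $r\ge1$, so (15) holds for all large $k$. Since $L_k\asymp\|H^k\|^2$, its first inequality shows that the tail of $\|H^k\|^{-2}$ is summable. ∎

## Appendix C. Proof of Theorem 3

We now take the center $W^\circ=\bar W$ in (12), and put $\lambda=\sqrt\ell\,\|A\|$. Let $\mathcal S$ be the semi-algebraic set of steps with
$$
u\le\tau/2,\qquad\|X\|_2\|H\|_2\|A\|\ge\tau/2 .
$$
On $\mathcal S$ we have $\lambda\ge\tau/2$.

**Lemma 5.** *There are $N,C,s_*>0$ and $\theta\in[\frac12,1)$ such that $s^\theta\le C\lambda u$ for every step in $\mathcal S$ with value $E_\infty+s$, where $0<s<s_*$ and $N|Q|\le s$.*

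*Proof.* For $N,s>0$, let $\mathcal S(N,s)$ consist of the steps in $\mathcal S$ with value $E_\infty+s$ and $N|Q|\le s$. Where this set is nonempty, let $\phi(N,s)$ be the infimum of $\lambda u$ over it. Select $\xi(N,s)\in\mathcal S(N,s)$, semi-algebraically in both variables, with $\lambda u\le\phi(N,s)+s$.

The positive function $\varrho(N,s)=\|A\|$ satisfies $\Pi(N,s,\varrho)=0$ for some nonzero polynomial $\Pi$, of degree $m$ say. Fix $N>2m$ such that $\Pi(N,\cdot,\cdot)$ is not the zero polynomial. The latter condition excludes only finitely many values of $N$.

If $\mathcal S(N,s)$ is empty for all small $s$, there is nothing to prove. Otherwise $\xi(N,\cdot)$ is a curve to which Lemma 3 applies. Since $\Pi$ vanishes along it, two distinct monomials $s^i\varrho^j$ and $s^{i'}\varrho^{j'}$ of $\Pi(N,\cdot,\cdot)$ have the same order. Thus $i+\alpha j=i'+\alpha j'$ with $j\ne j'$, which gives $|\alpha|\le m$.

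It follows that $|\alpha Q|\le s/2$, and (13) yields $s\le Cs^\varepsilon\lambda u$. We may assume $\varepsilon\le\frac12$. Then $\phi(N,s)\ge cs^{1-\varepsilon}-s$ for small $s$, which proves the claim with $\theta=1-\varepsilon$. ∎

Put $\rho_k=\|W^k-\bar W\|$, and let $\lambda_k=\sqrt{L_k}\,\rho_{k+1}$ and $Q_k$ be the quantities associated with $\xi_k$. From now on, $k$ is large.

**The steps of the run lie in $\mathcal S$.** Since $\operatorname{rank}(X\bar W)<r$, we have $\sigma_k\le\|X\|_2\rho_k$. By Lemma 1 and (5),
$$
\|X\|_2\|H^k\|_2\,\rho_k\ge\tau,\qquad\|X\|_2\|H^k\|_2\|D_k\|\le u_k\le\tau/2. \tag{16}
$$
Hence $0<\frac12\rho_k\le\rho_{k+1}\le\frac32\rho_k$, and $\xi_k\in\mathcal S$.

**A bound on $Q_k$.** We claim that
$$
|Q_k|\le C\rho_{k+1}\lambda_k. \tag{17}
$$
Write $Z_k=MW^{k+1}+\beta U_k+J_k$, where the rows of $U_k$ have norm at most one and $J_k\in\partial\iota_+(W^{k+1})$. An entry of $J_k$ can be nonzero only where $W^{k+1}$ is zero. For large $k$, the matrix $\bar W$ is zero there too. So $\langle J_k,W^{k+1}-\bar W\rangle=0$, and
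$$
|\langle Z_k,W^{k+1}-\bar W\rangle|\le C\rho_{k+1}\le C\rho_{k+1}\lambda_k .
$$

For the other term of $Q_k$, let $T=X\bar W$ and let $P_k$ project orthogonally onto the range of $XW^k$. By (6) and $T=TT^\dagger T$,
$$
\langle G_k,W^k-\bar W\rangle=\langle(I-P_k)X,\,TH^k\rangle=\big\langle X,\ [(I-P_k)T]\;T^\dagger\,[TH^k]\big\rangle .
$$
Here $\|(I-P_k)T\|=\|(I-P_k)X(\bar W-W^k)\|\le\|X\|_2\rho_k$. Also $\|TH^k\|\le\|X\|+\sqrt{L_k}\,\rho_k\le C\lambda_k$. The matrix $T^\dagger$ is fixed, so (17) follows.

**Two types of step.** For every large $k$,
$$
s_k^\theta\le C\lambda_ku_k\qquad\text{or}\qquad s_k\le2N|Q_k|. \tag{18}
$$
Indeed, if $s_k\le2u_k^2$, the first alternative holds because $s_k\le1$, $\theta\ge\frac12$ and $\lambda_k\ge\tau/2$. Otherwise (9) gives $t_k>s_k/2>0$. Then either $t_k\ge N|Q_k|$ and Lemma 5 gives the first alternative, or the second one holds.

Under the first alternative, $u_k/\lambda_k\le Cu_k^2s_k^{-\theta}$. Under the second, (17) and $\lambda_k\ge\tau/2$ give $\rho_{k+1}+s_k\le C\rho_{k+1}\lambda_k$. In both cases,
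$$
\log\frac{\rho_k}{\rho_{k+1}}\le\frac{\|D_k\|}{\rho_{k+1}}\le\frac{u_k}{\lambda_k}\le Cu_k^2s_k^{-\theta}+Cu_k\frac{\rho_{k+1}}{\rho_{k+1}+s_k}. \tag{19}
$$

**The lower bound.** By (10), we can choose $k_0$ so that (19) holds for $k\ge k_0$ and the first terms on its right side sum to at most $\frac12$ over $k\ge k_0$.

Let $j>k_0$ be so large that $b:=3\rho_j\le\rho_{k_0}$. Let $i$ be the last index in $[k_0,j)$ with $\rho_i\ge b$. Then $\rho_{k+1}<b$ for $i\le k<j$. Sum (19) over these $k$, and apply the Cauchy–Schwarz inequality and (10):
$$
\log3-\frac12\le C\sum_{k=i}^{j-1}\frac{u_kb}{b+s_k}\le C\sqrt j\left(\frac1\gamma\int_0^\infty\frac{b^2\,ds}{(b+s)^2}\right)^{1/2}=C\sqrt{\frac{3j\rho_j}\gamma}.
$$
The constant does not depend on $j$. Hence $\rho_j\ge c/j$.

**The matching upper bound.** Under the additional assumptions, $\lambda_k$ is bounded. By (5), (6) and (12), we have $|Q_k|\le(\lambda_k+\|X\|)u_k$. Both alternatives in (18) therefore give $s_k\le Cu_k$.

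Summing (15) from $k$ onward gives $0<\rho_k\le\Gamma e_k/(\beta\gamma)$. By (9),
$$
\frac1{e_{k+1}}-\frac1{e_k}\ge\frac1{e_{k+1}}-\frac1{s_k}\ge\frac{\gamma u_k^2}{s_k^2}\ge c .
$$
Thus $e_k\le C/k$, and so $\rho_k\asymp1/k$. Finally, (16) and the assumption give $\|H^k\|\asymp1/\rho_k\asymp k$. ∎

## Appendix D. Proof of Theorem 4

Take $H^0=(W^0)^\dagger$. Since $X=I_3$, we have $G=(WW^\dagger-I)(W^\dagger)^\top=0$. With $h=1/L_k$, one iteration replaces $W$ by $W-hMW$ and then shortens each row by $\sqrt2\,h$. This description is valid as long as all entries stay positive.

For $\nu=1$, let all entries of $W^0$ equal $w_0>0$. Then all entries of $W^k$ equal $w_k$, where
$$
w_{k+1}=w_k-\frac{6w_k^2}{1+18w_k^2}>0 .
$$
So $w_k\downarrow0$ and $1/w_{k+1}-1/w_k\to6$. This gives $\|W^k\|\asymp1/k$ and $\|H^k\|\asymp k$.

For $\nu<1$, consider matrices of the form
$$
W=\begin{pmatrix}z&z\\p+q&p-q\\p-q&p+q\end{pmatrix},\qquad q=py,\quad z,p>0,\quad0<y<1 .
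$$
Their singular values are $\sqrt{2z^2+4p^2}$ and $2q$, so $h=4q^2/(1+12q^2)$. One iteration preserves this form and gives
$$
z^+=z-h\big(1+2(z-p)\big),\qquad y^+=\frac{(1-3h)\,y}{1+h(z-p)/p},\qquad p^+=p+h(z-p)-\frac h{\sqrt{1+(y^+)^2}}. \tag{20}
$$

**An invariant region.** Choose $0<\zeta_1<\frac{1-\nu}{1+\nu}<\zeta_2<1$. Start from $(z_0,p_0,y_0)=(\zeta,\epsilon,\epsilon)$, where $\zeta\in[\zeta_1,\zeta_2]$ and $\epsilon>0$ is small in terms of $\zeta_1$ and $\zeta_2$. Suppose that $\zeta_1/2\le z\le\zeta_2$ and $0<p,y\le\epsilon$. Then $h\le4p^2y^2$, all entries stay positive, and (20) gives
$$
0<y^+<y,\qquad\tfrac{1-\zeta_2}2\,h\le p-p^+\le h<p,\qquad0<z-z^+\le3h. \tag{21}
$$
The total decrease of $z$ is thus at most $6\epsilon/(1-\zeta_2)\le\zeta_1/2$. By induction, these bounds hold for all $k$. In particular, $\sum_kh_k<\infty$, so $q_k\to0$. Also, $z_k$ decreases to some $\bar z\in(0,1)$.

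**The rate.** Since $h/p=O(p)$, taking logarithms in (20) gives
$$
\log\frac{y^+}y=-\frac hp\big(z+O(p)\big),\qquad\log\frac{p^+}p=-\frac hp\big(1-z+O(p+y^2)\big). \tag{22}
$$
If $p_k$ had a positive limit, then so would $y_k$, contradicting $q_k\to0$. Hence $p_k\to0$, and (21) gives
$$
0\le z_k-\bar z\le6p_k/(1-\zeta_2). \tag{23}
$$
We may therefore replace $z$ by $\bar z$ in (22).

For small $\epsilon$, the first relation in (22) implies $y_k^2-y_{k+1}^2\ge c\,y_k^2h_k/p_k$. Together with $\sum_kh_k<\infty$, this shows that all error terms in (22) are summable. Thus $(1-\bar z)\log y_k-\bar z\log p_k$ converges, and $q_k\asymp p_k^{1/(1-\bar z)}$.

Put $\bar\nu=(1-\bar z)/(1+\bar z)$. By (21),
$$
p_k-p_{k+1}\asymp q_k^2\asymp p_k^{1+1/\bar\nu}.
$$
Hence $p_{k+1}^{-1/\bar\nu}-p_k^{-1/\bar\nu}\asymp1$. Using (23), we conclude that
$$
\|W^k-\bar W\|\asymp p_k\asymp k^{-\bar\nu},\qquad\|H^k\|\asymp1/q_k\asymp k^{(1+\bar\nu)/2}.
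$$

**The exponent.** Each $p_k$ and $z_k$ is continuous in $\zeta\in[\zeta_1,\zeta_2]$. By Dini's theorem, $p_k\downarrow0$ uniformly in $\zeta$. So $\bar z$ is continuous in $\zeta$ by (23), and $|\bar z-\zeta|\le6\epsilon/(1-\zeta_2)$. For small $\epsilon$, the intermediate value theorem gives a $\zeta$ with $\bar z=(1-\nu)/(1+\nu)$. For this starting point, $\bar\nu=\nu$. ∎
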